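# A short proof of strong convergence for an inertial splitting algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Tan and Li gave a strong convergence theorem for an inertial viscosity splitting algorithm in uniformly convex and $q$-uniformly smooth Banach spaces. We give a short, self-contained proof under their hypotheses. It minimizes one convex function, built from weighted means of the distances to the iterates. It uses no asymptotic regularity, demiclosedness principle, implicit approximating curve or Banach limit. We also show that their companion weak convergence theorem fails as stated, even in the plane, and prove it under the extra assumption that the inertial terms are summable.

**KEYWORDS** Viscosity method; inertial splitting; accretive operator; strict pseudocontraction; asymptotic centre

**MSC** 47H06; 47H09; 47J25

## 1. Introduction

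Throughout, $E$ is a smooth real Banach space and $q>1$. For $x\in E$, we write $j(x)$ for the unique functional in $E^*$ with
$$\langle x,j(x)\rangle=\|x\|^q,\qquad \|j(x)\|=\|x\|^{q-1}.$$
A mapping on $U\subset E$ is nonexpansive if it is $1$-Lipschitz, and an $h$-contraction if it is $h$-Lipschitz with $0\le h<1$. A mapping $B:U\to E$ is $\alpha$-inverse strongly accretive, where $\alpha>0$, if
$$\langle Bu-Bv,j(u-v)\rangle\ge\alpha\|Bu-Bv\|^q,\qquad u,v\in U.$$
A mapping $T:U\to E$ is a $\kappa$-strict pseudocontraction, where $0<\kappa<1$, if $I-T$ is $\kappa$-inverse strongly accretive. A set-valued operator $A$ is $m$-accretive if $\langle u'-v',j(u-v)\rangle\ge0$ for $u'\in Au$, $v'\in Av$, and $I+\gamma A$ is onto for all $\gamma>0$. Its resolvents $J_\gamma=(I+\gamma A)^{-1}$ are then nonexpansive on $E$. The problem is to approximate a point of
$$F=\operatorname{Fix}(T)\cap(A+B)^{-1}(0).$$

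Anchored iterations for such problems go back to Halpern [1]. Wittmann's convergence theorem for them [2] was extended to Banach spaces by Shioji and Takahashi [3]. Moudafi [4] and Xu [5] replaced the anchor by a contraction $f$. Luo, Tan and Li [6], building on Qin, Cho and Yao [7], added inertia to a splitting scheme of this kind. Their main result is the strong convergence theorem [6, Theorem 3.2].

The Banach space proofs in [3,5,6], and the general treatment of Chancelier [8], have three stages. One shows that the iterates are approximate fixed points of a nonexpansive mapping $S$. One invokes Reich's theorem [9], or a variant, on the convergence of the implicit curve $y_t=tf(y_t)+(1-t)Sy_t$. Finally, one compares the iterates with that curve. Aoyama and Toyoda [10] handle the first stage by a subsequence argument, under weaker step-size conditions, but keep the other two.

Here we prove [6, Theorem 3.2] without any of these stages. We average the distances to the iterates with the weights produced by the recursion itself, and minimize the upper limit of the averages. The minimizer $w$ is unique, which forces $w\in F$. Unless the minimum is zero, a small move from $w$ towards $f(w)$ would lower it. Convergence of the whole sequence follows.

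The tools are classical. The minimizer is a weighted version of Edelstein's asymptotic centre [11]. Minimizing such a function and perturbing the minimizer is the usual way to prove Reich's theorem; see Takahashi and Ueda [12] for Banach limits and Kohlenbach and Sipoş [13] for upper limits. Our contribution is the choice of means that lets this device act directly on the explicit iterates. We have not found that argument in the literature.

Section 2 proves three elementary lemmas. Section 3 contains the strong convergence theorem and a corrected form of the weak convergence theorem [6, Theorem 3.1]. Section 4 shows that a correction is needed, and Section 5 concludes.

## 2. Preliminaries

From now on, $E$ is uniformly convex and $q$-uniformly smooth. In particular, $E$ is reflexive and $j$ is continuous. We use the two geometric hypotheses in their standard forms [14]. Smoothness with constant $\nu$ means that
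$$\|u+v\|^q\le\|u\|^q+q\langle v,j(u)\rangle+\nu\|v\|^q,\qquad u,v\in E.\tag{1}$$
Uniform convexity gives, for all $R,d>0$, a number $c>0$ such that
$$\|tu+(1-t)v\|^q\le t\|u\|^q+(1-t)\|v\|^q-c\min\{t,1-t\}\tag{2}$$
whenever $\|u\|,\|v\|\le R$, $\|u-v\|\ge d$ and $t\in[0,1]$.

A retraction $P$ is sunny if $P(Pu+t(u-Pu))=Pu$ for all $t\in[0,1]$. The first two lemmas are well known, and we include their proofs. The argument for Lemma 2.2(iii) follows Bruck [15].

**Lemma 2.1:** *If $P$ is a sunny nonexpansive retraction of a convex set $D$ onto $K\subset D$, then for $u\in D$ and $y\in K$,*
$$\langle u-Pu,j(y-Pu)\rangle\le0,\quad\text{that is,}\quad \|Pu-y\|^q\le\langle u-y,j(Pu-y)\rangle.\tag{3}$$

**Proof:** For $0<t\le1$, we have $\|Pu-y\|\le\|Pu-y+t(u-Pu)\|$. Raise this to the power $q$, expand by (1), divide by $t$ and let $t\to0$. ∎

For $T,A,B$ as in Section 1, put
$$T_\epsilon=I-\epsilon(I-T),\qquad W_\gamma=J_\gamma(I-\gamma B),\qquad \bar\epsilon=\Big(\frac{q\kappa}{\nu}\Big)^{\frac1{q-1}},\qquad \bar\gamma=\Big(\frac{q\alpha}{\nu}\Big)^{\frac1{q-1}}.$$
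By definition, $\operatorname{Fix}(T_\epsilon)=\operatorname{Fix}(T)$ and $\operatorname{Fix}(W_\gamma)=(A+B)^{-1}(0)$ for $\epsilon,\gamma>0$.

**Lemma 2.2:** *Let $0<\epsilon<\bar\epsilon$ and $0<\gamma<\bar\gamma$.*

(i) *The mappings $T_\epsilon$, $I-\gamma B$ and $W_\gamma$ are nonexpansive on $U$.*

(ii) *For $y\in U$ and $\gamma'>0$, we have $\|W_{\gamma'}y-W_\gamma y\|\le|1-\gamma'/\gamma|\,\|y-W_\gamma y\|$.*

(iii) *Let $Q$ be a sunny nonexpansive retraction of $E$ onto $C$, where $\emptyset\ne F\subset C\subset U$. If $0<\rho<1$ and $w=Q((1-\rho)W_\gamma w+\rho T_\epsilon w)$, then $w\in F$.*

**Proof:** (i) By (1),
$$\|T_\epsilon u-T_\epsilon v\|^q\le\|u-v\|^q-\epsilon(q\kappa-\nu\epsilon^{q-1})\|(I-T)u-(I-T)v\|^q.\tag{4}$$
The same calculation applies to $I-\gamma B$, and $J_\gamma$ is nonexpansive.

(ii) Put $u=W_\gamma y$. Then $a=(y-u)/\gamma-By\in Au$, so $u=J_{\gamma'}(u+\gamma'a)$. The points $y-\gamma'By$ and $u+\gamma'a$ differ by $(1-\gamma'/\gamma)(y-u)$.

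(iii) Take $y\in F$. By (3),
$$\|w-y\|^q\le(1-\rho)\langle W_\gamma w-y,j(w-y)\rangle+\rho\langle T_\epsilon w-y,j(w-y)\rangle.$$
Both $W_\gamma w-y$ and $T_\epsilon w-y$ have norm at most $\|w-y\|$, so both pairings equal $\|w-y\|^q$. By strict convexity, both vectors equal $w-y$. ∎

Now let $\lambda_n\in(0,1)$ satisfy $\sum\lambda_n=\infty$. For a bounded real sequence $\{b_k\}$, define
$$M_1[b_k]=b_1,\qquad M_{n+1}[b_k]=(1-\lambda_n)M_n[b_k]+\lambda_nb_n,$$
where $k$ is a dummy index. Each $M_n$ forms a convex combination of the $b_k$ with fixed coefficients, so it is linear, preserves order and fixes constants.

Call $\{r_n\}$ *negligible* if $|r_n|\le\tau_n+o(\lambda_n)$ for some $\tau_n\ge0$ with $\sum\tau_n<\infty$. Part (i) below is a form of a familiar recursion lemma; see Xu [16].

**Lemma 2.3:** *Let $\{b_k\}$ be bounded.*

(i) *If a real sequence satisfies $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nb_n+r_n$ with $\{r_n\}$ negligible, then $s_n\le M_n[b_k]+o(1)$.*

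(ii) *If $b_k\to b$, then $M_n[b_k]\to b$.*

(iii) *If $\lambda_n\to0$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$, then $M_n[b_{k+1}-b_k]\to0$.*

**Proof:** (i) Fix $\xi>0$, and put $R_n=\sum_{k\ge n}\tau_k$ and $d_n=s_n-M_n[b_k]+R_n-\xi$. For large $n$,
$$d_{n+1}\le(1-\lambda_n)d_n+\lambda_n(R_n-\xi)+o(\lambda_n)\le(1-\lambda_n)d_n.$$
Since $\sum\lambda_n=\infty$, we get $\limsup d_n\le0$. Let $\xi\to0$.

(ii) Apply (i) to $\pm b_k$, with $s_n=\pm b$.

(iii) The null sequence $s_n=\lambda_nb_n$ satisfies
$$s_{n+1}=(1-\lambda_n)s_n+\lambda_n(b_{n+1}-b_n)+\big(\lambda_n^2b_n+(\lambda_{n+1}-\lambda_n)b_{n+1}\big),$$
and the last bracket is negligible. By (i), $\liminf M_n[b_{k+1}-b_k]\ge0$. Now replace $b_k$ by $-b_k$. ∎

## 3. Main results

The next two conditions and the algorithm are Conditions 3.1 and 3.3 and Algorithm 3 of [6].

**Condition 3.1:** The space $E$ is uniformly convex and satisfies (1). The sets $U,V\subset E$ are closed and convex, and $C=U\cap V$. Moreover:

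(i) $A:V\to2^E$ is $m$-accretive and $B:U\to E$ is $\alpha$-inverse strongly accretive;

(ii) $T:U\to E$ is a $\kappa$-strict pseudocontraction;

(iii) $F\ne\emptyset$, and $Q$ is a sunny nonexpansive retraction of $E$ onto $C$.

**Condition 3.2:** The parameters $\theta_n,\gamma_n>0$ and $\epsilon_n,\eta_n,\sigma_n,\rho_n\in(0,1)$ satisfy $\eta_n+\sigma_n+\rho_n=1$ and:

(i) $0<\liminf\epsilon_n\le\limsup\epsilon_n<\min\{\bar\epsilon,1\}$ and $\sum|1-\epsilon_{n+1}/\epsilon_n|<\infty$;

(ii) $\eta_n\to0$, $\sum\eta_n=\infty$ and $\sum|\eta_{n+1}-\eta_n|<\infty$;

(iii) $\liminf\rho_n\sigma_n>0$, $\sum|\rho_{n+1}-\rho_n|<\infty$ and $\sum|\sigma_{n+1}-\sigma_n|<\infty$;

(iv) $0<\liminf\gamma_n\le\limsup\gamma_n<\bar\gamma$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$;

(v) $\theta_n=o(\eta_n)$.

---

**Algorithm 1** Inertial viscosity splitting.

**Initialization:** Choose $\delta\in(0,1)$, points $x_0,x_1\in C$, and errors $e_n\in E$ with $\sum\|e_n\|<\infty$.

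**Step 1.** Choose $\delta_n\in[0,\delta]$ such that
$$\delta_n\max\{\|x_n-x_{n-1}\|,\|x_n-x_{n-1}\|^q\}\le\theta_n.\tag{5}$$

**Step 2.** Put $p_n=x_n+\delta_n(x_n-x_{n-1})$ and
$$x_{n+1}=Q\big(\eta_nf(x_n)+\sigma_nJ_{\gamma_n}(p_n-\gamma_nBp_n+e_n)+\rho_nT_{\epsilon_n}p_n\big).$$

---

**Remark 3.1:** Step 2 is defined only if $p_n\in U$. As is implicit in [6], this is part of what it means for a sequence to be generated by the algorithm. It is automatic if $U=E$ or $\delta_n=0$. Our $\nu$ is the constant $\nu_q$ as it is used in the proofs of [6].

**Remark 3.2:** Sequences of bounded variation converge. Hence Condition 3.2(i), (iii) and (iv) give
$$\epsilon_n\to\epsilon\in(0,\bar\epsilon),\qquad\gamma_n\to\gamma\in(0,\bar\gamma),\qquad\rho_n\to\rho\in(0,1),\qquad\sigma_n\to1-\rho.$$
We use nothing else from those three items.

**Theorem 3.1** ([6, Theorem 3.2])**:** *Assume Conditions 3.1 and 3.2, and let $f:U\to E$ be an $h$-contraction. Every sequence generated by Algorithm 1 converges strongly to the unique $w\in F$ satisfying*
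$$\langle f(w)-w,j(y-w)\rangle\le0,\qquad y\in F.\tag{6}$$
*Moreover, $w=Rf(w)$, where $R$ is the unique sunny nonexpansive retraction of $E$ onto $F$. The restriction of $R$ to $C$ is the unique such retraction of $C$ onto $F$.*

**Proof:** After discarding finitely many indices, we may assume that $\epsilon_n<\bar\epsilon$ and $\gamma_n<\bar\gamma$. Form the means $M_n$ with $\lambda_n=(1-h)\eta_n$. Then $r_n=\theta_n+\|e_n\|$ is negligible.

Write $x_{n+1}=Q(\eta_nf(x_n)+u_n)$, where $u_n$ is the sum of the last two terms in Step 2 of the algorithm, and put $G_n=\sigma_nW_{\gamma_n}+\rho_nT_{\epsilon_n}$. By Lemma 2.2(i) and (5),
$$\|u_n-G_ny\|\le(1-\eta_n)\|x_n-y\|+r_n,\qquad y\in C.\tag{7}$$

*Step 1. The averaged inequality.* Fix $y\in F\subset C$, so that $G_ny=(1-\eta_n)y$. Put
$$a_n=\|x_n-y\|,\qquad j_n=j(x_{n+1}-y),\qquad v=\frac{f(y)-y}{1-h}.$$
By (3) and (7),
$$\begin{aligned}a_{n+1}^q&\le\eta_n\langle f(x_n)-y,j_n\rangle+\big((1-\eta_n)a_n+r_n\big)a_{n+1}^{q-1}\\&=\big((1-\lambda_n)a_n+r_n\big)a_{n+1}^{q-1}+\lambda_nc_n,\end{aligned}\tag{8}$$
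where, because $f$ is an $h$-contraction,
$$c_n:=\frac{\langle f(x_n)-y,j_n\rangle-ha_na_{n+1}^{q-1}}{1-h}\le\langle v,j_n\rangle.\tag{9}$$
In particular, $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\|v\|+r_n$. By Lemma 2.3(i), $\{x_n\}$ is bounded, and hence so are $\{f(x_n)\}$ and $\{c_n\}$.

Multiply (8) by $q$ and use Young's inequality $qa_na_{n+1}^{q-1}\le a_n^q+(q-1)a_{n+1}^q$. This gives
$$a_{n+1}^q\le(1-\lambda_n)a_n^q+\lambda_n\big(qc_n-(q-1)a_{n+1}^q\big)+O(r_n).$$
By Lemma 2.3(i) again,
$$a_n^q+(q-1)M_n[a_{k+1}^q]\le qM_n[c_k]+o(1).\tag{10}$$

*Step 2. The weighted centre belongs to $F$.* Define
$$\varphi(z)=\limsup_{n\to\infty}M_n\big[\|x_{k+1}-z\|^q\big],\qquad z\in E.$$
This function is convex, continuous and coercive, so it has a minimizer $w$. The minimizer is unique, since by (2) the value at the midpoint of two distinct minimizers would be smaller. As $x_{k+1}\in C$, we have $\varphi(Qw)\le\varphi(w)$. Thus $w=Qw\in C$.

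Put $G=(1-\rho)W_\gamma+\rho T_\epsilon$. Remark 3.2 and Lemma 2.2(ii) give $G_nw\to Gw$. Therefore, by (7),
$$\|x_{n+1}-QGw\|\le\|\eta_nf(x_n)+u_n-Gw\|\le\|x_n-w\|+o(1).$$
Taking $q$th powers and using Lemma 2.3(ii) and (iii), we obtain
$$\varphi(QGw)\le\limsup_{n\to\infty}M_n\big[\|x_k-w\|^q\big]=\varphi(w).$$
Hence $QGw=w$, and $w\in F$ by Lemma 2.2(iii).

*Step 3. The iterates converge to the centre.* Take $y=w$ in Step 1. Let $0<t<1/(q-1)$ and $K=\nu\|v\|^q$. By (1) and (9),
$$\|x_{k+1}-w-tv\|^q\le a_{k+1}^q-qtc_k+Kt^q.$$
Apply $M_n$ and use (10):
$$M_n\big[\|x_{k+1}-w-tv\|^q\big]+ta_n^q\le\big(1-(q-1)t\big)M_n[a_{k+1}^q]+Kt^q+o(1).\tag{11}$$
Dropping the second term on the left gives
$$\varphi(w)\le\varphi(w+tv)\le\big(1-(q-1)t\big)\varphi(w)+Kt^q.$$
So $(q-1)\varphi(w)\le Kt^{q-1}$, and letting $t\to0$ yields $\varphi(w)=0$. Dropping instead the first term on the left of (11) now gives $\limsup a_n^q\le Kt^{q-1}$. Hence $x_n\to w$.

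*Step 4. Identification of the limit.* Let $y\in F$ be arbitrary and pass to the limit in (10). By Lemma 2.3(ii) and the continuity of $j$,
$$(1-h)\|w-y\|^q\le\langle f(w)-y,j(w-y)\rangle-h\|w-y\|^q,$$
which is (6). If $w'\in F$ is another solution, adding the two variational inequalities gives
$$\|w-w'\|^q\le\langle f(w)-f(w'),j(w-w')\rangle\le h\|w-w'\|^q,$$
so $w'=w$.

Finally, apply what has been proved with $f$ equal to a constant $u\in E$ and $\delta_n=0$. There is a unique $Ru\in F$ with $\langle u-Ru,j(y-Ru)\rangle\le0$ for all $y\in F$. By uniqueness, $R$ fixes $F$, is sunny, and satisfies $Rf(w)=w$. Adding two of these inequalities gives
$$\|Ru-Ru'\|^q\le\langle u-u',j(Ru-Ru')\rangle,$$
so $R$ is nonexpansive. By Lemma 2.1, every sunny nonexpansive retraction of $E$ or $C$ onto $F$ agrees with $R$ on its domain. ∎

The case $U=V=E$, $Q=I$ covers Algorithm 4 and Corollary 3.2 of [6].

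We turn to weak convergence. The following are Condition 3.2 and Algorithm 1 of [6].

**Condition 3.3:** The parameters $\theta_n,\gamma_n>0$ and $\epsilon_n,\rho_n\in(0,1)$ satisfy $\theta_n\to0$. The lower and upper limits of $\rho_n$, $\epsilon_n$ and $\gamma_n$ lie in $(0,1)$, $(0,\min\{\bar\epsilon,1\})$ and $(0,\bar\gamma)$, respectively.

---

**Algorithm 2** Inertial splitting.

Run Algorithm 1 with $\eta_n=0$ and $\sigma_n=1-\rho_n$.

---

The space $E$ has the Opial property if $y_n\rightharpoonup w$ and $z\neq w$ imply $\liminf\|y_n-w\|<\liminf\|y_n-z\|$. Theorem 3.1 of [6] is the next statement without hypothesis (12). In that form it is false, as Example 4.1 shows. With (12), Opial's standard argument [17] applies.

**Theorem 3.2:** *Assume Conditions 3.1 and 3.3, and let $E$ have the Opial property. Let $\{x_n\}$ be generated by Algorithm 2, and suppose that*
$$\sum\delta_n\|x_n-x_{n-1}\|<\infty,\tag{12}$$
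*as is the case when $\sum\theta_n<\infty$. Then $\{x_n\}$ converges weakly to a point of $F$.*

**Proof:** We may assume that $\rho_n,\epsilon_n,\gamma_n$ stay in compact subsets of their admissible intervals. Write $W_n=W_{\gamma_n}$ and $T_n=T_{\epsilon_n}$. By Lemma 2.2(i), for $y\in F$,
$$\|x_{n+1}-y\|\le\|(1-\rho_n)(W_nx_n-y)+\rho_n(T_nx_n-y)\|+r_n\le\|x_n-y\|+r_n,$$
where $r_n=\delta_n\|x_n-x_{n-1}\|+\|e_n\|$ is summable. Thus $\|x_n-y\|$ converges, and the middle norm has the same limit.

Since $W_nx_n-y$ and $T_nx_n-y$ have norm at most $\|x_n-y\|$, inequality (2) forces $W_nx_n-T_nx_n\to0$. Convexity of $\|\cdot\|^q$ and (4) force $x_n-Tx_n\to0$. Hence $T_nx_n-x_n\to0$ and $W_nx_n-x_n\to0$.

Let $x_{n_i}\rightharpoonup w$, so that $w\in C$. Passing to a subsequence, assume that $\gamma_{n_i}\to\gamma$ and $\epsilon_{n_i}\to\epsilon$. By Lemma 2.2(i) and (ii),
$$\|x_{n_i}-W_\gamma w\|\le\|x_{n_i}-w\|+o(1).$$
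The Opial property gives $W_\gamma w=w$, and likewise $T_\epsilon w=w$. So every weak cluster point lies in $F$. The distances from $x_n$ to each such point converge, so the Opial property excludes two distinct cluster points. Reflexivity completes the proof. ∎

## 4. A counterexample

Inequality (5) of [6] replaces $\|x_n-x_{n-1}\|$ by $\|x_n-x^*\|-\|x_{n-1}-x^*\|$ in an upper bound, which is not valid. The following example shows that the conclusion itself can fail.

**Example 4.1:** Let $E=U=V=\mathbb R^2$ with the Euclidean norm, so that $q=2$, $\nu=1$, $Q=I$ and the Opial property holds. Put
$$A=0,\qquad T(s,t)=(s,-t),\qquad Bx=P_Dx-(1,0),$$
where $P_D$ is the metric projection onto the closed unit disc. Then $\kappa=\frac12$, and $\alpha=1$ because $P_D$ is firmly nonexpansive. Hence $\bar\epsilon=1$, $\bar\gamma=2$ and $F=\{(s,0):s\ge1\}$.

Take $e_n=0$, $\gamma_n=1$, $\rho_n=\frac9{10}$ and $\delta=\frac12$, and put
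$$t_n=\frac1{\sqrt{n+1}},\qquad\delta_n=\frac{2t_{n+1}-t_n}{t_n+t_{n-1}}\in\Big(0,\frac12\Big).$$
We choose $\epsilon_n$ inductively so that $x_n=(s_n,(-1)^nt_n)$ with $1=s_0=s_1\le s_2\le\cdots$.

If this holds up to index $n$, then
$$p_n=\big(\pi_n,\,2(-1)^nt_{n+1}\big),\qquad\pi_n=s_n+\delta_n(s_n-s_{n-1})\ge1,$$
and so $Bp_n=p_n/\|p_n\|-(1,0)$. Set
$$\epsilon_n=\frac56-\frac1{18\|p_n\|}\in\Big[\frac79,\frac56\Big].$$
The update $x_{n+1}=\frac1{10}(p_n-Bp_n)+\frac9{10}T_{\epsilon_n}p_n$ multiplies the second coordinate of $p_n$ by
$$1-\frac1{10\|p_n\|}-\frac95\epsilon_n=-\frac12,$$
as required. Its first coordinate satisfies
$$s_{n+1}-s_n=\delta_n(s_n-s_{n-1})+g_n,\qquad g_n=\frac1{10}\Big(1-\frac{\pi_n}{\|p_n\|}\Big)>0,$$
which completes the induction.

Since $\|p_n\|^2-\pi_n^2=4/(n+2)$ and $1\le\pi_n\le\|p_n\|$, we have
$$\frac1{5(n+2)\|p_n\|^2}\le g_n\le\frac1{5(n+2)}.$$
The upper bound and $\delta_n<\frac12$ give $s_{n+1}-s_n\to0$, so $x_n-x_{n-1}\to0$. Thus
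$$\theta_n=\max\{\|x_n-x_{n-1}\|,\|x_n-x_{n-1}\|^2\}$$
is a positive null sequence for which (5) holds. All hypotheses of [6, Theorem 3.1] are satisfied.

If $\{s_n\}$ were bounded, then $\{p_n\}$ would be bounded, and the lower bound would give $\sum g_n=\infty$. This contradicts $s_{n+1}\ge1+\sum_{k\le n}g_k$. Hence $\|x_n\|\to\infty$.

## 5. Conclusions

Under the hypotheses of [6], strong convergence follows from one averaged inequality, (10), and one minimization. The same argument constructs the sunny nonexpansive retraction onto $F$. It needs only convergence of $\epsilon_n,\gamma_n,\rho_n,\sigma_n$ in place of bounded variation. It does use the hypothesis $\sum|\eta_{n+1}-\eta_n|<\infty$ of [6], so it does not recover the weaker step-size conditions of [10]. For the unanchored algorithm in a space with the Opial property, inertial terms that merely tend to zero can produce an unbounded sequence, while summable ones give weak convergence.
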